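\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\sep}{sep}

\title{A Short Proof of the Local Estimate for Left-Right Refinement\\ of Non-Hermitian Eigendecompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Terao's local estimate for the $W$-method, which refines a non-Hermitian eigendecomposition by using approximate left eigenvectors in place of a matrix inverse. The estimate concerns one step in exact arithmetic. It assumes that the inverse-based eigenvalue updates have a gap $\gamma>0$ and that the error in the driving matrix has Frobenius norm at most $\gamma/4$. All four conclusions are obtained with their original constants. The proof treats the right correction as the solution of a commutator equation and rests on one lower bound for that commutator. No entry of the correction is estimated. The same argument therefore covers a block version of the step for clustered eigenvalues, under the same condition with $\gamma$ taken to be the separation between blocks. Rounding errors and the convergence of repeated steps are not studied.
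\end{abstract}

\section{Introduction}\label{sec:intro}

The eigenvectors of a non-Hermitian matrix are in general not orthogonal, so correcting a computed eigendecomposition calls for the inverse of the eigenvector matrix. Approximate left eigenvectors provide an inexpensive substitute, and one then has to determine how much accuracy the substitution costs. Terao \cite[Theorem~4]{terao} answered this question for a refinement step called the \emph{$W$-method}. Under a gap condition, the theorem bounds the separation of the new eigenvalues, the deviation from the inverse-based correction, the new residual, and the new biorthogonality error. The purpose of this paper is to prove that theorem more simply.

Newton refinement of individual eigenpairs is classical \cite{dongarra}. All eigenpairs are refined at once in the diagonalization algorithm of Hager \cite{hager}, which Ghosh, Hager, and Sarmah \cite{ghosh} extended to a locally quadratically convergent block algorithm. Van der Hoeven and Mourrain \cite{hoeven} combined a Newton iteration with eigenvalue clustering for certification. Refinement built on matrix products was developed for symmetric matrices by Ogita and Aishima \cite{ogita} and for Schur decompositions in \cite{bujanovic}.

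Apart from \cite{terao}, the closest work is that of Khouja, Mourrain, and Yakoubsohn \cite[Section~3]{khouja}. Their inverse-free step differs from the $W$-method only in dividing by the old eigenvalue differences instead of the updated ones. They prove quadratic convergence of that iteration under a different smallness condition, and their result does not include the four bounds considered here. We know of no earlier proof of these bounds other than the one in \cite{terao}.

The two tools used below are known. The first is the commutator equation for the correction, which appears in \cite[Lemma~2]{khouja} and serves in \cite[Section~3.1]{terao} as a heuristic model for choosing the update. The second is Stewart's view of separation as a lower bound for a Sylvester operator, a bound that is stable under perturbation \cite{stewart,varah}. The point of this paper is that these two tools can replace the componentwise formula throughout the analysis.

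The paper contributes the following.
\begin{itemize}
\item Theorem~4 of \cite{terao} is proved from the definitions, with unchanged hypotheses and constants. Three computations of the original proof are avoided: the entrywise comparison of quotients, the cancellation formula mixing old and new eigenvalues, and the full expansion of the biorthogonality error.
\item The proof is shown to apply unchanged to a block step, provided that the gap condition holds for the separation between blocks. This gives a one-step estimate that requires no gaps inside the clusters.
\end{itemize}

Section~\ref{sec:notation} fixes the notation and recalls the method. Section~\ref{sec:simple} contains the proof and compares it with the original one. Section~\ref{sec:cluster} treats clusters, and Section~\ref{sec:conclusion} concludes.

\section{Problem setting and notation}\label{sec:notation}

All matrices belong to $\mathbb{C}^{n\times n}$ with $n\ge2$, and arithmetic is exact. We write $\diag(M)$ for the diagonal part of $M$, $\off(M):=M-\diag(M)$, and $[X,M]:=XM-MX$. The Frobenius norm is submultiplicative and satisfies
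\begin{equation}\label{eq:norms}
\|\diag(M)\|_F\le\|M\|_F,\qquad
\|\off(M)\|_F\le\|M\|_F,\qquad
\|[X,M]\|_F\le2\|X\|_F\|M\|_F.
\end{equation}
For a diagonal matrix $D$ with entries $d_1,\dots,d_n$, put $\sep(D):=\min_{i\ne j}|d_i-d_j|$.

The data are a matrix $A$, an invertible matrix $\widehat V$ of approximate right eigenvectors, a matrix $\widehat W$ of approximate left eigenvectors, and a diagonal matrix $\widehat D$. They determine the residual, the biorthogonality error, and the two driving matrices
\begin{equation}\label{eq:data}
R:=A\widehat V-\widehat V\widehat D,\qquad
\Delta:=\widehat W^{\mathrm H}\widehat V-I,\qquad
Y_\star:=\widehat V^{-1}R,\qquad
Y_W:=\widehat W^{\mathrm H}R.
\end{equation}
Algorithm~\ref{alg:w} is the simple-eigenvalue branch of \cite[Algorithm~2]{terao}. Its left update is of Newton--Schulz type \cite{schulz}. The \emph{inverse-based pair} $(D_\star,E_\star)$ is obtained from its first two lines with $Y_\star$ in place of $Y_W$. Our $D$, $E$, $D_\star$, and $E_\star$ are denoted by $\widetilde D$, $\widetilde E_W$, $\widetilde D_\star$, and $\widetilde E_\star$ in \cite{terao}.

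\begin{algorithm}[ht]
\caption{One step of the $W$-method}\label{alg:w}
\begin{algorithmic}[1]
\Require $A$, $\widehat V$, $\widehat W$, $\widehat D$, with $Y_W$ and $\Delta$ as in \eqref{eq:data}
\State $D\gets\widehat D+\diag(Y_W)$
\State $E\gets(e_{ij})$, where $e_{ii}=0$ and $e_{ij}=(Y_W)_{ij}/(d_j-d_i)$ for $i\ne j$
\State $F^{\mathrm H}\gets-\Delta-E$
\State $\widetilde V\gets\widehat V(I+E)$, \quad $\widetilde W\gets\widehat W(I+F)$
\State \Return $(\widetilde V,\widetilde W,D)$
\end{algorithmic}
\end{algorithm}

\section{Estimates for simple eigenvalues}\label{sec:simple}

\subsection{Commutator form of the update}

For any diagonal $D$, the $(i,j)$ entry of $[X,D]$ is $(d_j-d_i)x_{ij}$. This has two consequences. First, $\sep(D)$ is the largest number $s$ such that
\begin{equation}\label{eq:sep}
\|[X,D]\|_F\ge s\,\|X\|_F\qquad\text{whenever }\diag(X)=0;
\end{equation}
equality holds when the only nonzero entry of $X$ sits at a closest pair $(i,j)$. Second, when $D$ and $D_\star$ have positive separation, the definitions of $E$ and $E_\star$ are equivalent to
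\begin{equation}\label{eq:comm}
[E,D]=\off(Y_W),\qquad
[E_\star,D_\star]=\off(Y_\star),\qquad
\diag(E)=\diag(E_\star)=0.
\end{equation}
The proof below makes no further use of matrix entries.

\subsection{One-step estimate for the $W$-method}

\begin{theorem}[{Terao \cite[Theorem~4]{terao}}]\label{thm:main}
\emph{Setup.}
Take arbitrary $A$ and $\widehat W$, an invertible $\widehat V$, and a diagonal $\widehat D$. With the notation of Section~\ref{sec:notation}, suppose that
\begin{equation}\label{eq:local}
\gamma:=\sep(D_\star)>0,\qquad
\eta:=\|Y_W-Y_\star\|_F\le\frac{\gamma}{4}.
\end{equation}

\emph{Claims.}
The step is well defined, and the following bounds hold, the last one in every submultiplicative norm.
\begin{enumerate}
\item $\sep(D)\ge\gamma/2$.
\item $\displaystyle\|E-E_\star\|_F\le\Bigl(\frac{2}{\gamma}+\frac{4\|Y_\star\|_F}{\gamma^2}\Bigr)\eta$.
\item $\displaystyle\|\widehat V^{-1}(A\widetilde V-\widetilde VD)\|_F\le\eta+\frac{2(\|Y_\star\|_F+\eta)^2}{\gamma}$.
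\item $\|\widetilde W^{\mathrm H}\widetilde V-I\|\le t^2+t^3$, where $t:=\|E\|+\|\Delta\|$.
\end{enumerate}

\emph{Interpretation.}
Fix $n$ and the norm, and let $\|Y_\star\|_F\to0$ with $\gamma$ bounded away from zero. If $\|\Delta\|_2=\mathcal{O}(\|Y_\star\|_F)$, then the bounds in items 3 and 4 are $\mathcal{O}(\|Y_\star\|_F^2)$.
\end{theorem}

\begin{proof}
Put $y:=\|Y_\star\|_F$, $N:=\off(Y_\star)$, $P:=Y_W-Y_\star$, and $Q:=\diag(P)=D-D_\star$. By \eqref{eq:norms}, $\|N\|_F\le y$, $\|Q\|_F\le\eta$, and $\|P-Q\|_F\le\eta$.

\emph{Item 1.} If $\diag(X)=0$, then
\begin{equation}\label{eq:lower}
\|[X,D]\|_F\ge\|[X,D_\star]\|_F-\|[X,Q]\|_F
\ge(\gamma-2\eta)\|X\|_F\ge\frac{\gamma}{2}\|X\|_F.
\end{equation}
By \eqref{eq:sep}, this is item 1. Hence $E$ exists, and \eqref{eq:comm} reads $[E,D]=N+P-Q$ and $[E_\star,D_\star]=N$. Applying \eqref{eq:sep} to these equations gives $\|E\|_F\le2(y+\eta)/\gamma$ and $\|E_\star\|_F\le y/\gamma$.

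\emph{Item 2.} Since $[E_\star,D]=N+[E_\star,Q]$, the choice $X=E-E_\star$ in \eqref{eq:lower} gives
\begin{equation}\label{eq:diff}
\frac{\gamma}{2}\|E-E_\star\|_F\le\|(P-Q)-[E_\star,Q]\|_F\le\eta+\frac{2y\eta}{\gamma}.
\end{equation}

\emph{Item 3.} Since $\widehat V^{-1}A\widehat V=\widehat D+Y_\star=D+(N-Q)$,
\begin{equation}\label{eq:res}
\widehat V^{-1}(A\widetilde V-\widetilde VD)=(N-Q)(I+E)-[E,D]=(N-Q)E-P.
\end{equation}
The Frobenius norm of this matrix is at most $(y+\eta)\|E\|_F+\eta\le2(y+\eta)^2/\gamma+\eta$.

\emph{Item 4.} Since $F^{\mathrm H}+\Delta=-E$, we have $\widetilde W^{\mathrm H}\widehat V=(I+F^{\mathrm H})(I+\Delta)=I-E+F^{\mathrm H}\Delta$. Multiplying on the right by $I+E$ gives
\begin{equation}\label{eq:bio}
\widetilde W^{\mathrm H}\widetilde V-I=F^{\mathrm H}\Delta(I+E)-E^2.
\end{equation}
Each of $F^{\mathrm H}$, $\Delta$, and $E$ has norm at most $t$, so the norm of \eqref{eq:bio} is at most $t\|\Delta\|+t^3+t\|E\|=t^2+t^3$.

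For the interpretation, $R=\widehat VY_\star$ gives $P=\Delta Y_\star$. Thus $\eta\le\|\Delta\|_2\,y=\mathcal{O}(y^2)$, and the bound on $\|E\|_F$ gives $t=\mathcal{O}(y)$. Both bounds are therefore $\mathcal{O}(y^2)$.
\end{proof}

\begin{remark}\label{rem:right}
The right-only method of \cite{terao} is the case $\widehat W^{\mathrm H}=\widehat V^{-1}$. Then $P=Q=0$, and \eqref{eq:res} equals $NE_\star$, whose Frobenius norm is at most $\|\off(Y_\star)\|_F^2/\gamma$. This recovers \cite[Proposition~1]{terao} without its factor $2$.
\end{remark}

\subsection{Comparison with the original argument}

The proof in \cite{terao} is also elementary. It consists of Propositions~2 and~3 of that paper and the thirteen displays numbered (28)--(40) there. The two proofs share the gap bound $\gamma-2\eta$, the bound on $\|E\|_F$, and the relation $P=\Delta Y_\star$. Moreover, \eqref{eq:res} and \eqref{eq:bio} are other forms of the identities (37) and (21) of \cite{terao}. The savings occur at three places.
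\begin{itemize}
\item For item 2, \cite[(31)--(33)]{terao} splits a difference of quotients, bounds a difference of reciprocals, and sums the squares of the resulting entrywise bounds. Here two linear equations are subtracted, and the inequality that proved item 1 is used again.
\item For item 3, \cite[(35)--(37)]{terao} expands the residual about the old matrix $\widehat D$ and then needs a separate cancellation formula for $\widehat DE-ED$. Expanding about the new matrix $D$ produces $[E,D]$, whose value is the definition of the step.
\item For item 4, \cite[Proposition~3]{terao} multiplies out a triple product and collects five noncommuting monomials. Cancelling $F^{\mathrm H}+\Delta$ first leaves only $(I-E)(I+E)=I-E^2$ to be computed.
\end{itemize}
The first change also enlarges the scope of the argument. Quotients of entries are unavailable when the eigenvalues are replaced by blocks, whereas \eqref{eq:sep} and \eqref{eq:comm} keep their meaning.

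\section{Extension to clustered eigenvalues}\label{sec:cluster}

This section is not needed for Theorem~\ref{thm:main}. Partition $\{1,\dots,n\}$ into at least two clusters. Let $\diag(M)$ now denote the block diagonal part of $M$ for this partition, and again put $\off(M):=M-\diag(M)$. For a block diagonal $D$, \emph{define} $\sep(D)$ as the largest $s$ in \eqref{eq:sep}. For clusters $J$ and $K$,
\begin{equation}\label{eq:block}
[X,D]_{JK}=X_{JK}D_{KK}-D_{JJ}X_{JK},
\end{equation}
so $\sep(D)$ is the smallest Frobenius-norm separation, in the sense of \cite{stewart,varah}, between two different diagonal blocks. The \emph{block step} is Algorithm~\ref{alg:w} with this meaning of $\diag$ and with $E$ defined by \eqref{eq:comm}. The pair $(D_\star,E_\star)$ is modified in the same way. By \eqref{eq:block}, the step solves one Sylvester equation for each ordered pair of distinct clusters. For earlier refinement methods that work with blocks, see \cite{ghosh,hoeven}.

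\begin{proposition}[One-step estimate for the block step]\label{prop:block}
\emph{Setup.}
Take arbitrary $A$ and $\widehat W$, an invertible $\widehat V$, and a block diagonal $\widehat D$. Suppose that \eqref{eq:local} holds with the block meanings of $D_\star$ and $\sep$.

\emph{Claim.}
The block step is well defined and satisfies all conclusions of Theorem~\ref{thm:main}, with the same constants.
\end{proposition}

\begin{proof}
By \eqref{eq:block}, the linear map $X\mapsto[X,D]$ sends the space $\{X:\diag(X)=0\}$ into itself. If $\sep(D)>0$, it is injective on that space and hence bijective. The same holds for $D_\star$. Thus each correction in \eqref{eq:comm} exists and is unique as soon as the corresponding separation is positive. Beyond this, the only properties of $\diag$, $\sep$, $E$, and $E_\star$ used in the proof of Theorem~\ref{thm:main} are the linearity of $\diag$ and the relations \eqref{eq:norms}, \eqref{eq:sep}, and \eqref{eq:comm}. The block operations $\diag$ and $\off$ only set a fixed collection of entries to zero, so they are linear and satisfy \eqref{eq:norms}. The other two relations hold by definition. That proof therefore applies word for word.
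\end{proof}

\begin{remark}
Suppose that $\widehat D$ is diagonal and that the columns indexed by each cluster $J$ with $|J|>1$ satisfy
\[
\widehat W_J^{\mathrm H}\widehat V_J=I,\qquad
\widehat W_J^{\mathrm H}A\widehat V_J=\widehat D_{JJ}.
\]
The re-diagonalization in \cite[Section~4]{terao} produces this situation from biorthogonal cluster bases. Then $(Y_W)_{JJ}=0$ for these clusters, so $D$ is diagonal. The block step reduces to the componentwise formula between clusters, with zero correction inside them, which is the stabilized update described in \cite{terao}. Proposition~\ref{prop:block} thus covers that update whenever \eqref{eq:local} holds in the block sense. The quantities $Y_\star$, $\eta$, and $\gamma$ refer to the basis after re-diagonalization, and an ill-conditioned change of basis can make them worse.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under the condition \eqref{eq:local}, the four bounds for the $W$-method follow from the four relations \eqref{eq:lower}--\eqref{eq:bio}, one for each bound. The right correction enters only through its commutator equation, so the same proof handles clusters that satisfy the block form of the condition.

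Like the original theorem, these results describe a single step in exact arithmetic. They do not determine an attraction region or account for rounding errors.

\end{document}
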